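\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\DB}{\mathsf{D}_{\mathrm{Bayes}}}
\newcommand{\DE}{\mathsf{D}_{\mathrm{exch}}}

\title{The Sequential Cost of Exploration via Autoregressive Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cai, Namkoong, Russo and Zhang implement Thompson sampling by generating up to $T$ missing outcomes per action, one after another, from a sequence model. We determine how far this chain can be shortened. An algorithm may submit $Q$ contexts of its choice in parallel rounds, and it receives the exact next-outcome distribution for each. Rewards are binary, while outcomes may be long strings. For conditionally i.i.d.\ models and $Q\ge T^3$, one approximate Thompson decision between two actions takes
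\[
\Theta\big(\sqrt T+T/\log Q\big)
\]
rounds in the worst case. Polynomially many forward passes therefore give a logarithmic speedup and no more. If the $T$ outcomes are only assumed exchangeable, the answer is $\Theta(T)$ however large $Q$ is. The main tool is a construction that turns two priors which are hard to distinguish from short samples into two sequence models which are hard to distinguish from their exact predictions. It also gives a regret lower bound for all policies: with $K$ actions, attaining the screening guarantee of Cai et al.\ can require $\Omega(KT/\log^4T)$ forward passes, nearly the cost of generating the whole table of potential outcomes.
\end{abstract}

\section{Introduction}

A model trained to predict the next outcome can take the place of a prior and a likelihood. \citet{cai} turn this observation into an exploration algorithm, Thompson sampling via autoregressive generation (TSAR). For each action, TSAR generates the outcomes that are missing from a horizon of length $T$. It then plays the action whose completed row has the highest average reward. The method applies to unstructured data and needs no latent parameters. It also uses the model's prior knowledge to screen out unpromising actions without trying them.

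The price is computation. Each generated outcome enters the context for the next, so one decision takes up to $T$ consecutive forward passes. Cai et al.\ truncate generation in their experiments and list its cost first among their open challenges. There are reasons to hope for a large saving. The outcomes are exchangeable, so their order carries no information. The model reports probabilities, which say more than samples. Many contexts can be evaluated at once. Finally, with two actions, only one bit of the generated table is used.

\begin{center}
\fbox{\parbox{0.86\textwidth}{Given the exact next-outcome distribution at any context we like, how many sequential steps does one Thompson decision require?}}
\end{center}

We show that these advantages together save only a logarithmic factor, unless the number of forward passes is superpolynomial.

\paragraph{Our approach.} For algorithms that see only sampled rewards, the question is a statistical one about mixtures of coins, and polynomial approximation answers it. The difficulty is that our algorithms see no sampling noise. An exponentially small difference between two predictions is as useful to them as a large one. We attach side information to each outcome that forces contexts to be built gradually. The same side information moves every difference between two models onto contexts that the algorithm cannot find. The resulting models are exact Bayesian predictors.

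\paragraph{Outline.} Section~\ref{sec:ideas} explains the main ideas and lists our contributions. Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:lift} gives the construction. Section~\ref{sec:results} states the bounds on sequential steps and on regret. Section~\ref{sec:related} discusses related work. All proofs are in Appendix~\ref{app}.

\section{Key ideas: What exact predictions can hide}
\label{sec:ideas}

\subsection{Learning from short rollouts}

Suppose an action's rewards are i.i.d.\ Bernoulli$(\theta)$, with $\theta$ drawn from a prior. Comparing its average over $T$ periods with that of a fair coin requires knowing the prior at resolution $1/\sqrt T$. About $\sqrt T$ moments determine the prior at this resolution. Rollouts of length $D\ge\sqrt T$ do contain these moments, but estimating them takes roughly $e^{T/D}$ rollouts. This suggests that $D\asymp\sqrt T+T/\log Q$.

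\subsection{Three shortcuts}

An algorithm with access to the model has three ways around this calculation.

\emph{It can write a long context without generating it.} If the outcome is just the reward, an exchangeable model has $O(T^2)$ contexts up to order, and one round reads them all. We add to each outcome the values of hidden polynomials of degrees less than $1,2,\dots,D$. A context is possible only if its values fit those polynomials, and each round reveals how to satisfy just one more level of constraints.

\emph{It can repeat an outcome it has already seen.} Copies of a success could act as fresh evidence about $\theta$. We let each outcome be the fixed record of one member of a finite population. A repeated record then carries no information.

\emph{It can compute moments exactly.} Exact predictions at contexts of length about $\sqrt T$ would give all the required moments. This is the main obstacle. We perturb the prior so that the predictions under two hypotheses agree \emph{exactly} at almost every short context. The unavoidable discrepancy is carried by contexts in which the top coefficient of some polynomial equals a hidden key. A single prediction covers every possible next outcome, including those that hit a key, so the perturbation must stay invisible for one further step.

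\subsection{Our contributions}

\begin{enumerate}
\item \textbf{From samples to exact predictions.} Proposition~\ref{prop:lift} converts any two priors whose length-$(2D+1)$ reward sequences are close enough in total variation into two Bayesian sequence models that are indistinguishable in $D$ rounds of exact queries.
\item \textbf{Tight bounds on sequential steps.} One Thompson decision takes $\Theta(\sqrt T+T/\log Q)$ rounds for conditionally i.i.d.\ models (Theorem~\ref{thm:bayes}). Under the finite exchangeability assumed by Cai et al., it takes $\Theta(T)$ rounds (Theorem~\ref{thm:exch}). At that generality, their procedure is optimal up to a constant.
\item \textbf{A lower bound on regret.} A policy need not imitate Thompson sampling. Theorem~\ref{thm:regret} shows that any policy with $B$ forward passes can suffer per-period regret $\widetilde\Omega(\sqrt{K/B})$ on tasks where TSAR has regret $\widetilde O(1/\sqrt T)$.
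\end{enumerate}

\section{Preliminaries: Decision-making with query access}
\label{sec:prelim}

There are $K$ actions, a horizon $T$, a finite outcome set $\cY$, and a known reward function $R:\cY\to\{0,1\}$. Action $a$ has a row of potential outcomes $Y^{(a)}_{1:T}\sim p_a$, and the rows are independent. Prior information, such as article text, is fixed and absorbed into $p_a$. Define
\[
\mu_a=\frac1T\sum_{t=1}^TR\big(Y_t^{(a)}\big),\qquad A^*=\operatorname*{arg\,max}_a\mu_a,
\]
with ties going to the smallest index. The first decision of TSAR is a draw from the law of $A^*$. A policy $\pi$ that plays $A_t$ in period $t$ observes $Y_t^{(A_t)}$ and has per-period regret
\[
\Delta(\pi)=\E\Big[\max_a\mu_a-\frac1T\sum_{t=1}^TR\big(Y_t^{(A_t)}\big)\Big].
\]
A model $p_a$ is \emph{exchangeable} if it is invariant under permutations of its $T$ coordinates. It is \emph{Bayesian} if it is a mixture of i.i.d.\ laws. Every Bayesian model is exchangeable.

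\begin{definition}[Queries]
A query, or forward pass, consists of an action $a$ and a context $c\in\cY^n$ with $n<T$. The answer is the exact vector $(p_a(y\mid c))_{y\in\cY}$, or the symbol $\bot$ if $c$ has probability zero. The queries in a round may depend on all answers from earlier rounds. Algorithms know $T$, $\cY$ and $R$. They may randomize and use unlimited computation.
\end{definition}

If outcomes are strings of tokens, one such query returns everything that token-level queries within the next outcome could return.

\begin{definition}[Generation depth]
Let $K=2$ and $\delta\in(0,1/2)$. A $\delta$-sampler for a class of models outputs an action $\widehat A$ with $|\PP(\widehat A=2)-\PP(A^*=2)|\le\delta$ whenever $p_1$ and $p_2$ belong to the class. Let $\DB(T,Q,\delta)$ be the least $D$ such that, for every finite $\cY$ and every $R$, Bayesian models have a $\delta$-sampler with at most $D$ rounds and at most $Q$ queries in total. Define $\DE$ in the same way for exchangeable models.
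\end{definition}

A fair coin achieves $\delta=1/2$. For probability measures $\rho_0,\rho_1$ on $[0,1]$, let $d_n(\rho_0,\rho_1)$ denote the total variation distance between the two mixtures $\int\mathrm{Bernoulli}(\theta)^{\otimes n}\rho_h(d\theta)$, $h\in\{0,1\}$. Logarithms are natural.

\section{Lifting priors to indistinguishable sequence models}
\label{sec:lift}

\begin{proposition}[Lifting]
\label{prop:lift}
Let $D\ge1$, $T\ge2$ and $\beta\in(0,1)$, and let $q\ge T$ be a power of two. Suppose that
\begin{equation}
\label{eq:cond}
2000\,D^5q^2\,d_{2D+1}(\rho_0,\rho_1)\le\beta .
\end{equation}
Then there are random Bayesian models $p^0$ and $p^1$, on a fixed outcome set of size $2Tq^D$ with a fixed reward function, that have the following properties.
\begin{enumerate}
\item[(a)] Under every realization of $p^h$, a parameter $\theta$ is drawn from a law that is at least $(1-\beta)\rho_h$ as a measure. Bits $b_1,\dots,b_T$ are then drawn i.i.d.\ Bernoulli$(\theta)$, and the rewards are sampled from these bits with replacement.
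\item[(b)] For any algorithm with $D$ rounds and $Q$ queries, the laws of its output under $p^0$ and $p^1$, averaged over the random model, are within total variation distance $(2D+1)Q/q$.
\end{enumerate}
\end{proposition}

We describe the models here and prove the proposition in Appendix~\ref{app:lift}.

\subsection{Outcomes}

Identify a population of $T$ users with distinct elements of the field $\F_q$. A model is specified by \emph{masks} $M_{r,j}(i)\in\F_q$ and \emph{keys} $\kappa_{r,j}\in\F_q$, for $r\in\{0,1\}$, levels $j\in\{1,\dots,D\}$ and users $i$. These are drawn independently and uniformly. They are constants of the model, and the algorithm is not told them.

The latent variables of the model are $\theta$, the bits $b_i$, and polynomials $W_{r,j}$ over $\F_q$ of degree less than $j$. Given $(\theta,W)$, the bits are i.i.d.\ Bernoulli$(\theta)$. Given all the latent variables, each outcome is the record of an independent uniformly chosen user $i$:
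\begin{equation}
\label{eq:record}
\Big(i,\ b_i,\ \big(W_{b_i,j}(i)+M_{b_i,j}(i)\big)_{j=1}^D\Big).
\end{equation}
Its reward is $b_i$. It remains to specify the prior on $(\theta,W)$.

\subsection{Priors}

Let $U$ be the uniform law on the collection $W$, and put $\nu_h(d\theta)=(1-\beta)\rho_h(d\theta)+\beta\,d\theta$. The prior of $p^0$ is $U\otimes\nu_0$.

For $0\le s,f\le D$, let $H_{s,f}$ be the affine function on $[0,1]$ such that, for every affine $\ell$,
\begin{equation}
\label{eq:H}
\int_0^1\theta^s(1-\theta)^f\ell(\theta)H_{s,f}(\theta)\,d\theta
=\int\theta^s(1-\theta)^f\ell(\theta)\,(\nu_0-\nu_1)(d\theta).
\end{equation}
Adding $H_{s,f}$ to $\nu_1$ makes it agree with $\nu_0$ on a sequence of $s$ successes and $f$ failures, and also on both one-step extensions of that sequence. Set $H_{s,f}=0$ when an index is negative, and define
\[
h_{s,f}=H_{s,f}-H_{s-1,f}-H_{s,f-1}+H_{s-1,f-1}.
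\]
Call the coefficient of $x^{j-1}$ in $W_{r,j}$ its \emph{top coefficient}. Let $\chi_{r,0}=1$ and, for $j\ge1$,
\[
\chi_{r,j}(W)=1-q\,\mathbf 1\{\text{the top coefficient of }W_{r,j}\text{ equals }\kappa_{r,j}\}.
\]
The prior of $p^1$ is
\begin{equation}
\label{eq:prior}
U(dW)\Big[\nu_1(d\theta)+\sum_{s,f=0}^D\chi_{1,s}(W)\,\chi_{0,f}(W)\,h_{s,f}(\theta)\,d\theta\Big].
\end{equation}

The variable $\chi_{r,j}$ acts as a switch. Its conditional mean under $U$ is exactly zero until $j$ distinct users with reward $r$ have been seen. From then on it is known, and it equals one unless the key was hit. A typical context with $s$ successes and $f$ failures therefore switches on terms that sum to $H_{s,f}$. In this way each pair of counts receives its own small correction. One correction for all counts would have to match all the moments at once, and in general it could not be small.

\section{Limits on faster generation}
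\label{sec:results}

\subsection{Theory Part I: The depth of one Thompson decision}

\begin{theorem}[Bayesian models]
\label{thm:bayes}
For every $\delta\in(0,1/2)$ there are constants $c_\delta,C_\delta>0$ such that, for all sufficiently large $T$ and all $Q\ge T^3$,
\[
c_\delta\Big(\sqrt T+\frac{T}{\log Q}\Big)\ \le\ \DB(T,Q,\delta)\ \le\ C_\delta\Big(\sqrt T+\frac{T}{\log Q}\Big).
\]
The lower bound holds for all $Q\ge T$. The models that defeat $D$ rounds have outcomes of $O_\delta(D\log Q)$ bits.
\end{theorem}

With $Q$ polynomial in $T$, the depth is $\Theta(T/\log T)$. A speedup by a factor $k\le\sqrt T$ costs $e^{\Omega(k)}$ forward passes. The lower bound holds for every $\delta<1/2$. It thus applies even to deciding whether an action is best with probability above $0.99$ or below $0.01$.

The lower bound is proved in Appendix~\ref{app:lower}. The upper bound comes from the following procedure, which adapts known estimators for mixtures of coins \citep{tian,vinayak}. For a law $\nu$ on $[0,1]$, let $\pi_\nu\in\mathbb R^{D+1}$ be the probability vector of the mixture $\int\mathrm{Binomial}(D,\theta)\,\nu(d\theta)$.

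\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Algorithm 1: Posterior sampling by extrapolating short rollouts.}
\begin{enumerate}
\item For each action, generate $L=\lfloor Q/(KD)\rfloor$ independent rollouts of length $D$ in parallel. Let $\widehat\pi$ be the empirical law of their total rewards.
\item For each action, choose $\widehat\nu$ minimizing $\|\pi_{\widehat\nu}-\widehat\pi\|_2$. Draw $\theta\sim\widehat\nu$ and then a total from $\mathrm{Binomial}(T,\theta)$.
\item Return the action with the largest total, with ties going to the smallest index.
\end{enumerate}}}
\end{center}

\begin{proposition}
\label{prop:upper}
Consider $K$ actions with Bayesian models, and let $Q\ge\max\{T^3,(8K/\delta)^{18}\}$. Put $k=\lceil\log(8K/\delta)\rceil$, $m=\lceil5\sqrt{kT}\rceil$ and $D=\lceil\max\{2m,\,24m^2/\log Q\}\rceil$. If $D\le T$, the law of the output of Algorithm~1 is within total variation distance $\delta$ of the law of $A^*$.
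\end{proposition}

The proof is in Appendix~\ref{app:upper}. If $D>T$, ordinary generation already uses fewer than $D$ rounds, so the upper bound in Theorem~\ref{thm:bayes} follows. A Bayesian model stays Bayesian after conditioning, so the procedure also applies to the missing outcomes at later decisions.

Algorithm~1 relies on the latent parameter $\theta$. Cai et al.\ deliberately avoid assuming that one exists. Without it, even the logarithmic saving is lost.

\begin{theorem}[Exchangeable models]
\label{thm:exch}
For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for all sufficiently large $T$ and all $Q\ge2T$,
\[
c_\delta T\le\DE(T,Q,\delta)\le T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exch}. Cai et al.\ show that the finite- and infinite-population formulations differ little in regret. Theorems~\ref{thm:bayes} and~\ref{thm:exch} show that finite and infinite exchangeability can differ quadratically in sequential cost.

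\subsection{Theory Part II: The computational price of screening}

The worst-case regret rate $\sqrt{K/T}$ can be attained with no model at all. The model's value lies in screening. Let $S=\{a:\PP(A^*=a)>1/T\}$. \citet[Section~4.2.2]{cai} prove that TSAR with the exact model satisfies
\begin{equation}
\label{eq:screen}
\Delta(\pi_{\mathrm{TSAR}})\le\frac{K-|S|}{T}+\sqrt{\frac{|S|\log K}{2T}} .
\end{equation}
The next result bounds the computation that any policy needs to obtain this benefit. The policy knows the family of tasks. It learns which member it faces through queries to the exact models and through the outcomes it observes.

\begin{theorem}[Regret with a query budget]
\label{thm:regret}
There are absolute constants $c_0,c>0$ such that the following holds for all sufficiently large $T$. Let $3\le K\le\sqrt T$ and $T\le B\le c_0KT/\log^4T$. There is a finite family of tasks with independent Bayesian actions such that:
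\begin{enumerate}
\item[(a)] every task has $|S|\le2$, so that $\Delta(\pi_{\mathrm{TSAR}})\le2\sqrt{\log(K)/T}$ by \eqref{eq:screen};
\item[(b)] every policy that makes at most $B$ queries over the whole horizon has, on some task,
\[
\Delta(\pi)\ge c\sqrt{\frac{K}{B\log^3T}} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. With one forward pass per period, a perfect model improves on the model-free rate by at most logarithmic factors on these tasks. When $K$ is at least a large constant times $\log^4T$, matching \eqref{eq:screen} up to a constant requires $\Omega(KT/\log^4T)$ passes.

\section{Related work}
\label{sec:related}

\paragraph{Posterior sampling by generation.} Imputing future observations to represent uncertainty is the basis of predictive resampling \citep{fong}. \citet{cai} use it for bandits, and \citet{zhang} extend it to contextual problems. \citet{mittal} show that sampling only one step ahead can cause linear regret. \citet{valdettaro} analyze two rules that generate $\tau$ outcomes per action, and they bound the added per-period regret by $\sqrt{\log(K)/(2\tau)}$. \citet{tan} replace generation with a Gaussian approximation based on a predictive central limit theorem. These works study particular samplers. Our lower bounds cover every method that accesses the model through its predictions.

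\paragraph{Parallel sampling.} The closest query model is that of \citet{anari24}. They sample all $n$ coordinates of a distribution from its conditional marginals in $\widetilde O(n^{2/3})$ rounds, and they prove a lower bound of $\widetilde\Omega(n^{1/3})$. \citet{anari25} improve the upper bound to $\widetilde O(\sqrt n)$ for alphabets of polynomial size. The idea of stacking linear constraints so that each round exposes one level comes from \citet{anari24}, and earlier from \citet{karp}. Our levels are instances of Shamir's secret sharing \citep{shamir}. Our problem differs in three ways: the output is one bit, the model must be exchangeable or Bayesian, and outcomes may be long. Stacked constraints and moment matching give only the $\sqrt T$ term of Theorem~\ref{thm:bayes}. The $T/\log Q$ term requires the perturbed prior \eqref{eq:prior}, which to our knowledge is new.

\paragraph{Mixtures and polynomial approximation.} \citet{tian} and \citet{vinayak} estimate a distribution of coin biases from $L$ coins with $D$ tosses each. They obtain Wasserstein rates $1/D$ and $1/\sqrt{D\log L}$ in the respective regimes. Extrapolation by a logarithmic factor also appears in the unseen species problem \citep{orlitsky}. Proposition~\ref{prop:upper} follows this line of work, and its operator calculation is classical \citep{derriennic}. Building moment-matched priors by duality is standard \citep{wu}. Theorem~\ref{thm:exch} uses the degree bound of \citet{paturi} and its dual form, bounded indistinguishability \citep{bogdanov}. The statistical lower bounds in this literature concern samples. Proposition~\ref{prop:lift} transfers them to exact, adaptively chosen queries.

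\section{Discussion}

In the worst case, exchangeability and exact probabilities do little to shorten the generation that TSAR performs. A substantially faster method must use more than black-box access to the predictor, or it must restrict the models. Offline distillation, which Cai et al.\ suggest, is consistent with our bounds because it moves the queries to training time.

Our hard models have long outcomes: $O(T)$ bits for Theorem~\ref{thm:bayes} when $Q$ is polynomial. Some growth in length is unavoidable. Binary outcomes allow one round, and the algorithm of \citet{anari25} applies to exchangeable models over polynomial alphabets. We have not determined the depth for outcomes of intermediate length, and we do not claim that Theorem~\ref{thm:regret} is tight. Nor do the constructions show that trained models are hard in this way.

\appendix
\section{Theoretical results}
\label{app}

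Appendix~\ref{app:poly} collects two facts about polynomials. The remaining subsections prove the results in the order stated. Throughout, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$ unless another domain is clear, $\mathsf e_x$ is the unit mass at $x$, and $\|\sigma\|$ is the total variation norm of a signed measure $\sigma=\sigma^+-\sigma^-$.

\subsection{Two polynomial lemmas}
\label{app:poly}

For an event $E\subseteq\{0,1\}^n$, let $G_E(\theta)$ be its probability under $\mathrm{Bernoulli}(\theta)^{\otimes n}$. This is a polynomial of degree at most $n$, and for complex $\theta$,
\begin{equation}
\label{eq:complex}
|G_E(\theta)|\le(|\theta|+|1-\theta|)^n .
\end{equation}

\begin{lemma}
\label{lem:approx}
Let $k\ge1$ and $m\ge5\sqrt{kn}$ be integers. For every $E\subseteq\{0,1\}^n$ there is a polynomial $P$ of degree at most $m$ with $\|G_E-P\|_\infty\le2e^{-k}$. Hence $d_n(\rho_0,\rho_1)\le4e^{-k}$ whenever $\rho_0$ and $\rho_1$ share their first $m$ moments.
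\end{lemma}

\begin{proof}
Let $F(z)=G_E(\cos^2(z/2))$. We have $|\cos(z/2)|^2+|\sin(z/2)|^2=\cosh(\operatorname{Im}z)$, so \eqref{eq:complex} gives $|F(z)|\le\exp(n(\operatorname{Im}z)^2/2)$. Cauchy's estimate on circles of radius $\sqrt{k/n}$ gives $|F^{(k)}|\le(ekn)^{k/2}$ on the real line.

The Jackson--Favard theorem states that a $2\pi$-periodic $C^k$ function $F$ is uniformly within $\frac\pi2(m+1)^{-k}\sup|F^{(k)}|$ of a trigonometric polynomial of degree at most $m$ \citep[Chapter~7]{devore}. Here the error is at most $\frac\pi2(e/25)^{k/2}\le2e^{-k}$. Since $F$ is even, we may replace the approximant by its even part. That is an algebraic polynomial of degree at most $m$ in $\theta=\cos^2(z/2)$. The last claim follows because $P$ has the same integral under $\rho_0$ and $\rho_1$.
\end{proof}

\begin{lemma}
\label{lem:coef}
If $P$ has degree at most $m$, where $1\le m\le D/2$, then
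\[
P(\theta)=\sum_{j=0}^Dv_j\binom Dj\theta^j(1-\theta)^{D-j}
\qquad\text{with}\qquad
\|v\|_2\le\sqrt{D+1}\,e^{2m^2/D}\|P\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\theta$ be uniform and $X\sim\mathrm{Binomial}(D,\theta)$, so that $X$ is uniform on $\{0,\dots,D\}$. The operator $\mathcal TF=\E[\,\E[F(\theta)\mid X]\mid\theta\,]$ is self-adjoint on $L^2[0,1]$. We have
\[
\E[\theta^k\mid X]=\prod_{i=0}^{k-1}\frac{X+1+i}{D+2+i}.
\]
By the factorial moments of the binomial law, $\mathcal T$ maps $\theta^k$, for $k\le D$, to a polynomial of degree $k$ with leading coefficient $\lambda_k=\prod_{i<k}(D-i)/(D+2+i)$. It therefore preserves the polynomials of degree at most $m$, and its smallest eigenvalue on that space is $\lambda_m$. Moreover,
\[
\lambda_m^{-1}\le\exp\Big(\sum_{i<m}\frac{2i+2}{D-i}\Big)\le e^{4m^2/D}.
\]
Take $F=\mathcal T^{-1}P$ in that space and $v_j=\E[F(\theta)\mid X=j]$. These coefficients represent $P$, and
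$\|v\|_2^2/(D+1)=\langle F,\mathcal TF\rangle\le\lambda_m^{-1}\|P\|_\infty^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lift}}
\label{app:lift}

Write $\varepsilon=d_{2D+1}(\rho_0,\rho_1)$ and $\zeta=\nu_0-\nu_1=(1-\beta)(\rho_0-\rho_1)$.

\paragraph{Step 1: The prior is a probability measure.} Fix $s,f\le D$ and let $n=s+f$. The density $w(\theta)=(n+1)\binom ns\theta^s(1-\theta)^f$ has some mean $\bar\theta$ and has variance
\[
V=\frac{(s+1)(f+1)}{(n+2)^2(n+3)}\ge\frac{n+1}{(n+2)^2(n+3)} .
\]
Testing with $\ell=1$ and $\ell=\theta-\bar\theta$ shows that \eqref{eq:H} has the unique solution
\[
H_{s,f}(\theta)=\int w\,d\zeta+\frac{\theta-\bar\theta}{V}\int(x-\bar\theta)\,w(x)\,\zeta(dx).
\]
Let $X_1,\dots,X_{n+1}$ be i.i.d.\ Bernoulli$(x)$ and let $I=\mathbf 1\{X_1+\dots+X_n=s\}$. Then $w(x)=(n+1)\E[I]$ and $(x-\bar\theta)w(x)=(n+1)\E[(X_{n+1}-\bar\theta)I]$. Both random variables take values in an interval of length one, and $n+1\le2D+1$. Each integral above is therefore at most $(n+1)\varepsilon$ in absolute value. This gives
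\[
\|H_{s,f}\|_\infty\le(n+3)^3\varepsilon\le125D^3\varepsilon,
\qquad
\|h_{s,f}\|_\infty\le500D^3\varepsilon .
\]
The sum in \eqref{eq:prior} has at most $4D^2$ terms, and $|\chi_{r,j}|\le q$. By \eqref{eq:cond}, the sum is at most $\beta$ in absolute value. For every $W$, the bracket in \eqref{eq:prior} is thus at least $(1-\beta)\rho_1$.

Under $U$, the variables $\chi_{r,j}$ with $j\ge1$ are independent and have mean zero. Also $\int H_{0,0}\,d\theta=\int d\zeta=0$. So \eqref{eq:prior} has total mass one. This proves (a).

\paragraph{Step 2: The probability of a context.} We give the algorithm a stronger oracle. On a query $c$, it returns the joint probabilities $(p^h(cy))_{y\in\cY}$, which determine the original answer. A context in which one user has two different records has probability zero under both models. We may assume that such contexts are not queried.

Consider any other context $c$, of length $n$. Let $k_r$ be the number of distinct users with reward $r$, and write $s=k_1$ and $f=k_0$. Say that $W$ \emph{agrees} with $c$ if it produces the field values displayed in the records of $c$. Let $u(c)$ be the probability of agreement under $U$.

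Agreement prescribes $k_r$ values of each $W_{r,j}$. Polynomial interpolation gives two cases.
\begin{itemize}
\item If $k_r\le j$, the constraint has probability $q^{-k_r}$ whatever the masks are. If $k_r<j$, the top coefficient is still uniform given the constraint.
\item If $k_r\ge j$, at most one polynomial satisfies the constraint.
\end{itemize}
If $u(c)=0$, then $c$ and all its extensions have probability zero under both models. Otherwise, let $\bar\chi_{r,j}(c)$ be the mean of $\chi_{r,j}$ under $U$ given agreement. It is zero for $j>k_r$. The polynomials remain independent given agreement, so
\begin{align}
p^0(c)&=T^{-n}u(c)\int\theta^s(1-\theta)^f\,\nu_0(d\theta),\label{eq:p0}\\
p^1(c)&=T^{-n}u(c)\int\theta^s(1-\theta)^f\big[\nu_1(d\theta)+\Gamma_c(\theta)\,d\theta\big],\label{eq:p1}
\end{align}
where $\Gamma_c=\sum_{i,j=0}^D\bar\chi_{1,i}(c)\,\bar\chi_{0,j}(c)\,h_{i,j}$.

\paragraph{Step 3: Clean contexts have identical answers.} Call $c$ \emph{clean} if $u(c)>0$ and, for all $r$ and all $1\le j\le\min\{k_r,D\}$, the unique agreeing $W_{r,j}$ has top coefficient different from $\kappa_{r,j}$. We claim that
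\begin{equation}
\label{eq:clean}
c\text{ clean and }s,f\le D\quad\Longrightarrow\quad p^0(cy)=p^1(cy)\ \text{ for every }y\in\cY .
\end{equation}
The extension $cy$ need not be clean. If it gives one user two records, or if $u(cy)=0$, both sides vanish. Three cases remain.

If $y$ repeats a record of $c$, the counts do not change and the sum defining $\Gamma_{cy}$ telescopes to $H_{s,f}$. Equation \eqref{eq:H} with $\ell=1$ shows that \eqref{eq:p0} and \eqref{eq:p1} agree at $cy$.

Suppose $y$ belongs to a new user with reward one. The polynomials determined by $c$ do not change. If $s<D$, then
\[
\Gamma_{cy}=H_{s,f}+\bar\chi_{1,s+1}(cy)\,\big(H_{s+1,f}-H_{s,f}\big),
\]
and if $s=D$, then $\Gamma_{cy}=H_{s,f}$. Apply \eqref{eq:H} at $(s,f)$ with $\ell=\theta$ and, when $s<D$, at $(s+1,f)$ with $\ell=1$. Against the weight $\theta^{s+1}(1-\theta)^f$, both $H_{s,f}$ and $H_{s+1,f}$ integrate to $\int\theta^{s+1}(1-\theta)^f\,d\zeta$. The term containing $\bar\chi_{1,s+1}(cy)$ therefore integrates to zero, whether or not the key is hit. The remaining term makes \eqref{eq:p1} equal to \eqref{eq:p0}.

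The case of a new user with reward zero is symmetric, with $\ell=1-\theta$. This proves \eqref{eq:clean}.

\paragraph{Step 4: An ideal oracle.} In round $t\le D$, the ideal oracle returns the zero vector if $\max\{k_0,k_1\}>t$. Otherwise it returns $(p^0(cy))_y$. In the second case, $cy$ has at most $t+1$ distinct users of each reward. By Step~2, $u(cy)$ then does not depend on masks at levels $j\ge t+1$. So ideal answers in round $t$ depend only on masks at levels at most $t$. They never depend on the keys.

Run the algorithm against the ideal oracle, stopping it if it would exceed $D$ rounds or $Q$ queries. Call a query $c$ in round $t$ \emph{bad} if $u(c)>0$ and either (i) $\max\{k_0,k_1\}>t$ or (ii) $c$ is not clean.

For (i), the queries in round $t$ are independent of the masks at level $t$. Choose $t+1$ distinct users in $c$ with the same reward. Their unmasked values at level $t$ are uniform on $\F_q^{t+1}$. These values fit a polynomial of degree less than $t$ with probability $1/q$.

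For (ii), condition on all the masks and on the algorithm's randomness. This fixes every query, while the keys remain uniform. A query with $u(c)>0$ determines at most $2D$ top coefficients, so it hits a key with probability at most $2D/q$.

The expected number of bad queries is thus at most $(2D+1)Q/q$. A query that is not bad either has $u(c)=0$, or is clean with $s,f\le t$. In both cases its ideal answer equals its answer under $p^0$ and under $p^1$, by \eqref{eq:clean}. Couple the three runs by using the same masks, keys and algorithmic randomness. If the ideal run has no bad query, induction on the rounds shows that the three runs coincide. This proves (b). \qed

\medskip
Since the proof allows joint probabilities as answers, (b) still holds after both models are mixed with the same small weight of the uniform i.i.d.\ law. It therefore does not depend on contexts having probability zero.

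\subsection{Proof of the lower bound in Theorem~\ref{thm:bayes}}
\label{app:lower}

Set $\gamma=(1-2\delta)/8$, $\alpha=1/\sqrt{\gamma T}$ and $m=\lfloor\gamma/(5\alpha)\rfloor$. For large $T$ we have $\alpha\le1/4$ and $m\asymp_\delta\sqrt T$.

\paragraph{The priors.} Bernstein's inequality states that $|P'(\theta)|\le m\|P\|_\infty/\sqrt{\theta(1-\theta)}$ for polynomials of degree at most $m$. For such polynomials,
\[
|P(\tfrac12+\alpha)-P(\tfrac12-\alpha)|\le5m\alpha\|P\|_\infty\le\gamma\|P\|_\infty .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ with $\|\sigma\|\le\gamma$ and $\int P\,d\sigma=P(\frac12+\alpha)-P(\frac12-\alpha)$ for all such $P$. Taking $P=1$ shows that $\sigma$ has total mass zero. The probability measures
\[
\rho_1=\frac{\mathsf e_{1/2+\alpha}+\sigma^-}{1+\|\sigma\|/2},
\qquad
\rho_0=\frac{\mathsf e_{1/2-\alpha}+\sigma^+}{1+\|\sigma\|/2}
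\]
share their first $m$ moments. They put mass at least $1-\gamma$ on $\frac12+\alpha$ and $\frac12-\alpha$, respectively.

\paragraph{The lifting condition.} Take $\beta=\gamma$ and a power of two $q\in[3TQ/\gamma,\,6TQ/\gamma)$. Let $1\le D\le T\le Q$. We check \eqref{eq:cond} in two regimes.

If $2D+1\le m$, then $d_{2D+1}(\rho_0,\rho_1)=0$.

If $D\le c'T/\log Q$ for a sufficiently small $c'=c'(\delta)$, then $k=\lfloor m^2/(75D)\rfloor$ is at least $10\log Q$. Since $2D+1\le3D$, Lemma~\ref{lem:approx} gives $d_{2D+1}(\rho_0,\rho_1)\le4Q^{-10}$. Also $2000D^5q^2\le72000\,Q^9/\gamma^2$. So \eqref{eq:cond} holds for large $T$.

\paragraph{The decision.} Suppose $D$ lies in either regime. Let action~1 have i.i.d.\ Bernoulli$(1/2)$ rewards, and let action~2 have the model $p^h$ of Proposition~\ref{prop:lift}. Given $\theta$, the difference $\mu_2-\mu_1$ has mean $\theta-\frac12$. Its variance is at most $3/(4T)$, since the population bits, the resampling and action~1 each contribute at most $1/(4T)$. By Chebyshev's inequality, it deviates from its mean by $\alpha$ or more with probability at most $\gamma$. Thus, for every realization of the model,
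\[
\PP(A^*=2)\ge1-3\gamma\ \text{ if }h=1,
\qquad
\PP(A^*=2)\le3\gamma\ \text{ if }h=0 .
\]
A $\delta$-sampler would distinguish the two cases with advantage at least $1-6\gamma-2\delta=2\gamma$. Proposition~\ref{prop:lift} bounds the advantage by $(2D+1)Q/q\le\gamma$, a contradiction. So a sampler needs more than $\max\{(m-1)/2,\ c'T/\log Q\}$ rounds. Each outcome has $\log_2(2Tq^D)=O_\delta(D\log Q)$ bits. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Fix an action. Its rewards are i.i.d.\ Bernoulli$(\theta)$ given some $\theta\sim\nu$. The set of all vectors $\pi_{\nu'}$ is compact and convex, and $\pi_{\widehat\nu}$ is the projection of $\widehat\pi$ onto it. Hence
\[
\E\|\pi_{\widehat\nu}-\pi_\nu\|_2\le\E\|\widehat\pi-\pi_\nu\|_2\le L^{-1/2}.
\]
For an event $E\subseteq\{0,1\}^T$, take the polynomial $P$ from Lemma~\ref{lem:approx}, which has $\|P\|_\infty\le2$. Take its coefficients $v$ from Lemma~\ref{lem:coef}. Then $\int P\,d(\widehat\nu-\nu)=\langle v,\pi_{\widehat\nu}-\pi_\nu\rangle$. The bound on $\|v\|_2$ is uniform in $E$, so
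\[
\E\,d_T(\widehat\nu,\nu)\le4e^{-k}+2e^{2m^2/D}\sqrt{(D+1)/L}.
\]
Our choices give $e^{2m^2/D}\le Q^{1/12}$ and $(D+1)/L\le4KT^2/Q\le4KQ^{-1/3}$. The right side is therefore at most $4e^{-k}+4\sqrt K\,Q^{-1/12}\le\delta/K$.

Each sampled total thus has a law within $\delta/K$ of the law of $T\mu_a$. The totals are independent across actions, so their joint law is within $\delta$ of the true one. Taking the maximizer cannot increase this distance. \qed

\subsection{Proof of Theorem~\ref{thm:exch}}
\label{app:exch}

Ordinary generation gives the upper bound. For the lower bound, set $\gamma=(1-2\delta)/8$. For $b\in\{0,1\}^T$, let $\phi(b)=1$ if $\sum_ib_i>\lfloor T/2\rfloor$, and let $\phi(b)=-1$ otherwise.

\citet{paturi} proves that any polynomial within $1/3$ of $(1+\phi)/2$ on $\{0,1\}^T$ has degree $\Omega(T)$. Suppose $|P-\phi|\le1-\gamma$ on $\{0,1\}^T$. Then $P$ has the sign of $\phi$, and $|P|\in[\gamma,2]$. Compose $P$ with a univariate polynomial that approximates the sign function on $[-2,-\gamma]\cup[\gamma,2]$, whose degree depends only on $\gamma$. Paturi's bound then shows that $P$ has degree $\Omega_\gamma(T)$. So for some $m=\Omega_\gamma(T)$, no polynomial of degree at most $m$ is within $1-\gamma$ of $\phi$.

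By linear programming duality, there is a function $\psi$ on $\{0,1\}^T$ that is orthogonal to all such polynomials and has $\sum|\psi|=1$ and $\sum\psi\phi>1-\gamma$. Averaging over permutations and renormalizing makes $\psi$ symmetric. Then $\Lambda_1=2\psi^+$ and $\Lambda_0=2\psi^-$ are exchangeable probability laws. They agree on every set of $m$ coordinates, and
\[
\Lambda_1(\phi=1)-\Lambda_0(\phi=1)>1-\gamma .
\]

Suppose $2D+1\le m$, and take a power of two $q\ge Q/\gamma$. Define $p^h$ by drawing $b\sim\Lambda_h$ and $W\sim U$ independently, and listing the $T$ records \eqref{eq:record} in uniformly random order. This model is exchangeable. A context with a repeated user has probability zero. A context $c$ with $n$ distinct users has probability
\[
p^h(c)=\frac{(T-n)!}{T!}\,u(c)\,\Lambda_h(b\text{ matches the rewards in }c).
\]
This does not depend on $h$ when $n\le2D+1$. The two models therefore give the same answer to every query with $k_0,k_1\le D$. Step~4 of Appendix~\ref{app:lift} applies with only the bad queries of type (i). It bounds the distinguishing advantage by $Q/q\le\gamma$.

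Let action~2 have model $p^h$. Let action~1 have exactly $\lfloor T/2\rfloor$ successes in random order. Then $A^*=2$ exactly when $\phi(b)=1$. A $\delta$-sampler would have advantage more than $1-\gamma-2\delta>\gamma$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

Set
\[
D=\lceil40B/K\rceil,\quad n=2D+1,\quad m=\lceil28\log T\rceil,\quad w=\frac1{2e}\sqrt{\frac mn},\quad\alpha=\frac w{m^2}.
\]
For large $T$ we have $m\le D\le T/2$, $w<1/2$ and $\alpha\asymp\sqrt{K/(B\log^3T)}$. Since $B\le c_0KT/\log^4T$, choosing $c_0$ small ensures that
\begin{equation}
\label{eq:conc}
4\exp(-T\alpha^2/128)\le T^{-2}.
\end{equation}

\paragraph{The priors.} Let $I=[\frac12-w,\frac12]$. Outside $[-1,1]$, a polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded in absolute value by the $m$th Chebyshev polynomial. Since $1+2\alpha/w\le\cosh(2/m)$, it follows that
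\[
|P(\tfrac12+\alpha)|\le\cosh(2)\sup_I|P|\le4\sup_I|P|
\]
for all $P$ of degree at most $m$. As in Appendix~\ref{app:lower}, there is a signed measure $\sigma$ on $I$ with $\|\sigma\|\le4$ and $\int P\,d\sigma=P(\frac12+\alpha)$. Its total mass is one, so $\|\sigma^+\|\le5/2$. The probability measures
\[
\rho_0=\frac{\sigma^+}{\|\sigma^+\|},\qquad\rho_1=\frac{\mathsf e_{1/2+\alpha}+\sigma^-}{\|\sigma^+\|}
\]
share their first $m$ moments. The first is supported on $I$. The second puts mass at least $2/5$ on $\frac12+\alpha$.

On the complex disc $|\theta-\frac12|\le ew$ we have $|\theta|+|1-\theta|\le\sqrt{1+4e^2w^2}$. So \eqref{eq:complex} gives $|G_E|\le e^{m/2}$ there, for every $E\subseteq\{0,1\}^n$. By Cauchy's estimate, the degree-$m$ Taylor polynomial of $G_E$ at $\frac12$ has error at most $\sum_{k>m}e^{m/2-k}\le e^{-m/2}$ on $[\frac12-w,\frac12+w]$. Thus $d_n(\rho_0,\rho_1)\le2T^{-14}$. For large $T$, condition \eqref{eq:cond} holds with $\beta=T^{-2}$ and a power of two $q\in[T^3,2T^3)$.

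\paragraph{The tasks.} Action~1 has i.i.d.\ Bernoulli rewards with mean $\theta_1=\frac12+\frac\alpha2$. An action $J$, uniform on $\{2,\dots,K\}$, has model $p^1$. Every other action has model $p^0$. Masks and keys are independent across actions. The family consists of all realizations of $J$, the masks and the keys.

Let $\eta_a$ be the mean reward of action $a$ given its latent variables. For $a\ge2$, this is the average of its population bits. Two applications of Hoeffding's inequality and \eqref{eq:conc} show that, with probability at least $1-T^{-2}$, both $\eta_a$ and $\mu_a$ are within $\alpha/8$ of $\theta_a$. An action $a\notin\{1,J\}$ has $\theta_a\le\frac12$ with probability at least $1-T^{-2}$. Comparing it with action~1 gives $\PP(A^*=a)\le3T^{-2}<1/T$. Hence $S\subseteq\{1,J\}$, which proves (a).

\paragraph{The policy rarely examines $J$.} Count each query to an action, and each play of it, as an \emph{access}. A play can be simulated by querying that action's observed outcomes and sampling from the answer. This reproduces the law of the interaction, because the actions are independent and Bayesian. The whole interaction is thus a query algorithm with at most $B+T\le2B$ accesses.

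Let $V_a$ be the event that action $a$ is accessed more than $D$ times. Let $\PP_\varnothing$ refer to the random task in which every action $a\ge2$ has model $p^0$. We may assume that the policy respects its budget on this task too. Then $\sum_{a\ge2}\PP_\varnothing(V_a)\le2B/D$.

For fixed $a$, one can determine whether $V_a$ occurs with at most $D$ queries to $p_a$. To do so, simulate the other actions internally and stop before access number $D+1$. Proposition~\ref{prop:lift}(b) gives
\[
\PP(V_a\mid J=a)\le\PP_\varnothing(V_a)+\frac{(2D+1)D}{q}\le\PP_\varnothing(V_a)+\frac1T .
\]
Averaging over $a$ yields $\PP(V_J)\le\frac{2B}{(K-1)D}+\frac1T\le\frac1{10}+\frac1T$.

\paragraph{Regret.} Consider the event that $\theta_J=\frac12+\alpha$, that $\theta_a\le\frac12$ for all $a\notin\{1,J\}$, and that $|\eta_a-\theta_a|\le\alpha/8$ for all $a$. It has probability at least $\frac25-2K/T^2$. On this event, $\eta_J$ exceeds every other $\eta_a$ by at least $3\alpha/8$.

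For large $T$, this event occurs and $V_J$ fails with probability at least $1/4$. In that case $J$ is played at most $D\le T/2$ times. By Jensen's inequality, and since the summands below are nonnegative, the regret averaged over the family is at least
\[
\E\Big[\frac1T\sum_{t=1}^T\big(\max_a\eta_a-\eta_{A_t}\big)\Big]\ge\frac14\cdot\frac12\cdot\frac{3\alpha}8 .
\]
Some task in the family has at least this regret, which proves (b). \qed

\begin{thebibliography}{99}
\small
\bibitem[Anari et al.(2024)]{anari24} N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. \emph{STOC}, 2024.
\bibitem[Anari et al.(2025)]{anari25} N.~Anari, C.~Baronio, CJ~Chen, A.~Haqi, F.~Koehler, A.~Li, and T.-D.~Vuong. Parallel sampling via autospeculation. arXiv preprint, 2025.
\bibitem[Bogdanov et al.(2016)]{bogdanov} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
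\bibitem[Cai et al.(2024)]{cai} T.~Cai, H.~Namkoong, D.~Russo, and K.~W. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024; revised 2026.
\bibitem[Derriennic(1981)]{derriennic} M.-M. Derriennic. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{Journal of Approximation Theory}, 1981.
\bibitem[DeVore and Lorentz(1993)]{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Fong et al.(2023)]{fong} E.~Fong, C.~Holmes, and S.~G. Walker. Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 2023.
\bibitem[Karp et al.(1988)]{karp} R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 1988.
\bibitem[Mittal et al.(2025)]{mittal} D.~Mittal, A.~Li, T.-C. Yen, D.~Guetta, and H.~Namkoong. Architectural and inferential inductive biases for exchangeable sequence modeling. arXiv:2503.01215, 2025.
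\bibitem[Orlitsky et al.(2016)]{orlitsky} A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
\bibitem[Paturi(1992)]{paturi} R.~Paturi. On the degree of polynomials that approximate symmetric Boolean functions. \emph{STOC}, 1992.
\bibitem[Shamir(1979)]{shamir} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 1979.
\bibitem[Tan et al.(2026)]{tan} Y.~S. Tan, K.~Ng, R.~Deng, S.~Loganathan, Q.~Zhang, and B.~Chakraborty. PFN-TS: Thompson sampling for contextual bandits via prior-data fitted networks. arXiv:2605.10137, 2026.
\bibitem[Tian et al.(2017)]{tian} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem[Valdettaro et al.(2026)]{valdettaro} F.~Valdettaro, I.~S. Jayasekera, K.~W. Zhang, A.~A. Faisal, and Y.~Li. Implicit Thompson sampling via imagined rewards. arXiv:2612.44909, 2026.
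\bibitem[Vinayak et al.(2019)]{vinayak} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
\bibitem[Wu and Yang(2016)]{wu} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 2016.
\bibitem[Zhang et al.(2025)]{zhang} K.~W. Zhang, T.~Cai, H.~Namkoong, and D.~Russo. Contextual Thompson sampling via generation of missing data. \emph{NeurIPS}, 2025.
\end{thebibliography}

\end{document}
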